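\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\Xcal}{\mathcal X}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\MF}{\operatorname{MF}}
\newcommand{\MFUnif}{\MF_{\mathrm{unif}}}
\newcommand{\SMF}{\operatorname{SMF}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\title{Short Proofs for No-Regret Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Raman, and Tewari characterized no-regret language generation by
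mistake-forcing dimensions, showed that essentially every growth rate occurs,
and bounded the rates in terms of Littlestone dimension. We give short,
self-contained proofs of all three results, with the same or better bounds.
The realizable and agnostic characterizations follow from a single argument.
For the Littlestone bounds we do not design a generator. We instead walk down
the adversary's tree at random, so that in each round the output and the
demonstration have almost the same distribution. The walk does not depend on
the language class. One induction along it gives both the
\(O(d\log(1+T/d))\) mistake bound and the \(O(\sqrt{dT\log(1+T/d)})\) regret
bound, without the weighted capacities or pools of experts used in earlier
proofs.
\end{abstract}

\tableofcontents

\section{Introduction}

A language generator sees valid examples from an unknown language and tries to
produce new ones. Kleinberg and Mullainathan \cite{KM24} showed that this can
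be done in the limit for every countable class of infinite languages, even when
identification in the sense of Gold \cite{Gol67} is impossible. Kleinberg,
Peale, and Reingold \cite{KPR26} then asked how many invalid outputs are needed
along the way. Li, Raman, and Tewari \cite{LRT26} studied the growth of this
number with the horizon, and called a class \emph{no-regret generatable} if one
generator keeps it sublinear in the worst case. They also treated an agnostic
game, in which the demonstrations are arbitrary.

Their theory is expressed through forcing trees, which record an adversary's
answer to every possible output. We simplify its proofs using the two
observations illustrated below.

\paragraph{Motivating example 1.}
If the generator outputs \(\widehat x\) and the adversary demonstrates \(x\),
the regret against a language \(h\) changes by \(h(x)-h(\widehat x)\). Regret
can therefore fall, whereas a mistake count cannot, and for this reason
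\cite{LRT26} builds anytime generators separately in the two settings. But
suppose the regret against \(h\) is large at some time. The adversary can keep
it large by demonstrating only members of \(h\) from then on. Thus the
\emph{worst-case} regret of a generator never falls, and the two settings can
be handled together.

\paragraph{Motivating example 2.}
At a node of a forcing tree, let \(a(y)\) be the answer to the output \(y\).
Both players choose from the same set of unused points, so \(a\) maps this set
to itself. Suppose \(a\) has a cycle, and draw the output uniformly from it.
Then the demonstration is also uniform on the cycle, so the expected regret of
the round is zero against every language at once. When there is no cycle, a
long stretch of an orbit \(y,a(y),a(a(y)),\ldots\) does almost as well. Every
forcing tree thus contains a nearly fair random play, and it remains only to
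bound the luck of the best language on that play.

\subsection{Main contributions}

The introduction of \cite{LRT26} announces three main theorems. We prove the
formal version of each at full strength. The proofs use no result of
\cite{LRT26} and no theorem of online learning.

\begin{itemize}
\item \textbf{One proof of the characterizations.}
\begin{theorem*}[Informal; {\cite[Theorems 3.1--3.3, 4.1, 4.2]{LRT26}}]
The dimensions \(\MF_T\), \(\SMF_T\), and \(\MFUnif\) equal the corresponding
minimax values. Realizable and agnostic no-regret generation are equivalent to
\(\MF_T=o(T)\) and \(\SMF_T=o(T)\), respectively.
\end{theorem*}
The original proof consists of three minimax arguments, two regularity lemmas,
and two anytime constructions. Ours has one of each. Its ingredients (safe
moves, zero-regret virtual rounds, and doubling budgets) are those of
\cite{LRT26}. The saving comes from the first example and from a simple
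invariant for the virtual rounds.

\item \textbf{The spectrum of rates without blocks.}
\begin{theorem*}[Informal; {\cite[Theorems 3.6, 4.5]{LRT26}}]
Every nondecreasing profile between \(1\) and \(T\) occurs in both settings, up
to a constant rescaling of \(T\).
\end{theorem*}
A density condition on \(\N\) replaces the original blocks and reserves. The
rescaling factors improve from \(4\) and \(8\) to \(2\) and \(2\).

\item \textbf{Littlestone bounds from a random walk.}
\begin{theorem*}[Informal; {\cite[Theorems 6.1--6.3]{LRT26}}]
Littlestone dimension \(d\) implies \(\MF_T=O(d\log(1+T/d))\) and
\(\SMF_T=O(\sqrt{dT\log(1+T/d)})\). The first rate cannot be improved.
\end{theorem*}
This is the most technical of the three theorems, and our proof of its upper
bounds takes a different route. The second example reduces both bounds to one
three-term inequality and Pascal's rule. For sharpness, we replace the original
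weighted adversary and product construction by a random-order argument from
\cite{JKO26}.
\end{itemize}

\subsection{Related work}

\paragraph{Earlier proofs of the Littlestone bounds.}
The proof in \cite{LRT26} introduces a weighted sequential leaf capacity. It
establishes homogeneity, subadditivity, and a Sauer--Shelah bound for this
quantity, and then analyzes a capacity-maximizing generator in each setting.

The closest subsequent work is that of Li and Tewari \cite{LT26}. Their
Theorem~3.2 adapts the experts of \cite{BPS09}: it runs a copy of a predictor
for every schedule of at most \(d\) corrections, shows that some copy nearly
tracks each language, and aggregates the copies. Each setting has its own
weight update and restart schedule. The stated bounds have unspecified
constants, with \(\log(T+1)\) in the agnostic rate. The number \(\Phi(T,d)\)
below is also the size of their pool, and the three terms of our inequality
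correspond to the three options in one round of a schedule. Our argument needs
no pool, aggregation, or maximization over outputs, and it recovers the
explicit inequalities of \cite{LRT26}. Their method has the advantage of being
an explicit reduction. Their Theorem~3.1 is a short reduction to agnostic
prediction, which takes a prediction regret bound as input.

\paragraph{Mistake bounds.}
Multiplicative weights for learning from demonstrations appear in Joshi et
al.\ \cite{JLB25} and were brought to generation in \cite{KPR26}. The product
we estimate is the one in \cite{LRT26}, and we convert it to regret as in the
Prod algorithm \cite{CMS07}. The harmonic lower bound against a random
adversary is due, for generation, to Jimenez, Kozachinskiy, and Opazo
\cite[Section 9]{JKO26}. Chase and Mehalel \cite{CM26} use harmonic sums and
Hamming spheres in a related lower bound for proper prediction. We only adapt
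these lower-bound ideas to infinite languages of exact dimension \(d\).

\paragraph{Games and online prediction.}
Lemma~\ref{lem:dichotomy} is the Gale--Stewart argument for open games
\cite{GS53}. Bounding a minimax value through a random process, with no
algorithm, is a familiar method in online learning \cite{AABR09,RST15}.
Averaging along an orbit is the Krylov--Bogolyubov construction of invariant
measures, and it was used to find expected fixed points in regret minimization
in \cite{ZAFS24}. Our induction uses Littlestone's choice of label
\cite{Lit88} and follows the pattern of the sequential Sauer--Shelah lemma
\cite{BPS09,Bha21}.

\section{Preliminaries}

The model is that of \cite{LRT26}, in notation that covers both settings.

\subsection{Language classes}

Let \(\Xcal\) be countable and let \(\Hcal\subseteq\{0,1\}^{\Xcal}\) be
nonempty. We always assume \emph{uniformly unbounded support} (UUS): the set
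\(\supp(h):=h^{-1}(1)\) is infinite for each \(h\in\Hcal\). We write
\(\N=\{1,2,\ldots\}\) and \([n]=\{1,\ldots,n\}\). The logarithm \(\log\) has
base two, and \(\ln\) has base \(e\).

\subsection{Generation game and trajectories}

A point is \emph{fresh} in round \(t\) if it is not among the earlier
demonstrations \(x_1,\ldots,x_{t-1}\). In that round the generator outputs a
fresh point \(\widehat x_t\), and the adversary then demonstrates a fresh point
\(x_t\), possibly \(\widehat x_t\) itself. A \emph{trajectory} is a finite
sequence \(\tau=((\widehat x_t,x_t))_{t\leq T}\) obeying these rules.

An \emph{anytime generator} \(G\) is a function from finite lists of distinct
demonstrations to fresh outputs. A \emph{horizon-\(T\) generator} need only be
defined on lists of length less than \(T\); it can be extended arbitrarily to
an anytime generator. We say that \(G\) \emph{plays} \(\tau\) if
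\(\widehat x_t=G(x_1,\ldots,x_{t-1})\) in every round of \(\tau\).

\subsection{Realizable and agnostic generation}

\begin{definition}[Comparators and score]
In the realizable setting, the \emph{comparators} of \(\tau\) are the
\(h\in\Hcal\) that equal \(1\) on all its demonstrations. In the agnostic
setting, every \(h\in\Hcal\) is a comparator. The \emph{score} of \(\tau\) is
\[
  \rho(\tau):=\max_{h\text{ a comparator of }\tau}\ \sum_t r_t(h),
  \qquad
  r_t(h):=h(x_t)-h(\widehat x_t),
\]
where \(\max\varnothing=-\infty\).
\end{definition}

Let \(W_T(G)\) be the largest score of a length-\(T\) trajectory played by
\(G\). In the agnostic setting this is the worst-case regret. In the realizable
setting \(r_t(h)=1-h(\widehat x_t)\), so it is the worst-case number of
mistakes. In that setting we also let \(W_\infty(G)\) be the supremum of the
total number of mistakes, over all \(h\in\Hcal\) and all infinite sequences of
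distinct demonstrations from \(\supp(h)\).

\subsection{Success criteria}

In either setting, \(\Hcal\) is \emph{no-regret generatable} if some anytime
generator has \(W_T(G)=o(T)\). It is \emph{uniformly mistake-bounded
generatable} if some anytime generator has \(W_\infty(G)<\infty\).

\section{Realizable and Agnostic No-Regret Generation}
\label{sec:generation}

\subsection{Mistake-forcing dimensions}

In a \emph{trajectory tree}, each node carries a trajectory, and each child
extends its parent by one round. The tree is \emph{generator-complete} if every
nonleaf has at least one child for each fresh output. It is
\emph{well-founded} if it has no infinite branch. A set \(\Bcal\) of
trajectories is \emph{forceable from \(\tau\)} if some well-founded
generator-complete tree rooted at \(\tau\) has all its leaves in \(\Bcal\). It
is \emph{forceable} if it is forceable from the empty trajectory.

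\begin{definition}[Mistake-forcing dimensions]
Let \(F_T\) be the largest \(m\in\{0,\ldots,T\}\) such that
\[
  \Bcal_{T,m}:=\{\tau:\tau\text{ has length }T,\ \rho(\tau)\geq m\}
\]
is forceable. This number is denoted \(\MF_T(\Hcal)\) in the realizable setting
and \(\SMF_T(\Hcal)\) in the agnostic setting. In the realizable setting,
\(\MFUnif(\Hcal)\) is the supremum of the integers \(m\geq0\) such that
\(\Bcal_m:=\{\tau:\rho(\tau)\geq m\}\) is forceable.
\end{definition}

These are the dimensions of \cite{LRT26}. The condition \(\rho(\tau)\geq m\) is
called being \(m\)-bad or \(m\)-signed-bad there, and a well-founded tree with
all leaves at depth \(T\) is a tree of horizon \(T\). Since adding comparators
cannot lower a score, \(\MF_T(\Hcal)\leq\SMF_T(\Hcal)\).

\subsection{Characterizations of no-regret generation}

\begin{theorem}[Minimax values]
\label{thm:minimax}
In both settings, \(F_T=\min_G W_T(G)\) for every \(T\geq1\). In the realizable
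setting, \(\MFUnif(\Hcal)=\min_G W_\infty(G)\). All these minima are attained.
\end{theorem}

In particular, \(\Hcal\) is uniformly mistake-bounded generatable exactly when
\(\MFUnif(\Hcal)<\infty\). The next theorem removes the dependence of the
generator on the horizon.

\begin{theorem}[Characterization of no-regret generation]
\label{thm:anytime}
In both settings, \(\Hcal\) is no-regret generatable if and only if
\(F_T=o(T)\). If \(b:\N\to[1,\infty)\) is nondecreasing and unbounded and
\(F_T\leq b(T)\) for all \(T\geq1\), then one anytime generator satisfies
\(W_T(G)\leq4b(T)\) for all \(T\geq1\).
\end{theorem}

The generator restarts whenever \(b\) passes a power of two. Both theorems are
proved in Appendix~\ref{app:characterizations}.

\subsection{The spectrum of no-regret rates}

\begin{theorem}[Arbitrary profiles]
\label{thm:spectrum}
For every nondecreasing \(f:\N\to\N\) with \(f(T)\leq T\) for all \(T\), there
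is a countable UUS class \(\Hcal_f\) such that
\[
  f(\lfloor T/2\rfloor)\leq\MF_T(\Hcal_f)\leq\SMF_T(\Hcal_f)\leq f(2T)
  \qquad\text{for all }T\geq2.
\]
\end{theorem}

Hence both dimensions are \(\Theta(f(T))\) when \(f\) is stable under constant
rescaling. Each language in \(\Hcal_f\) omits at most \(f(n)\) of the first
\(n\) integers. The proof is in Appendix~\ref{app:spectrum}.

\section{From Prediction to Generation}

\subsection{Littlestone dimension}

Consider a complete binary tree whose internal nodes are labeled by points and
whose two edges out of each such node are labeled \(0\) and \(1\). A class
\(\Vcal\) \emph{shatters} the tree if each root-to-leaf path agrees with some
\(h\in\Vcal\). The \emph{Littlestone dimension} \(\Ldim(\Vcal)\) is the
supremum of the depths of shattered trees, with \(\Ldim(\varnothing)=-1\).
Splitting a tree at its root shows that, for \(k\geq0\),
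\begin{equation}
\label{eq:split}
  \Ldim(\Vcal)\leq k
  \iff
  \text{for every \(z\in\Xcal\) there is \(c\in\{0,1\}\) with }
  \Ldim\{h\in\Vcal:h(z)=c\}\leq k-1.
\end{equation}

\subsection{Upper bounds from finite Littlestone dimension}

For \(n\geq0\) and \(k\geq-1\), put
\[
  \Phi(n,k):=\sum_{i=0}^{k}2^i\binom ni .
\]

\begin{theorem}[Littlestone bounds]
\label{thm:upper}
Suppose \(0<d:=\Ldim(\Hcal)<\infty\). For all \(T\geq1\) and
\(\eta\in(0,1/2]\),
\begin{equation}
\label{eq:explicit}
  \MF_T(\Hcal)\leq\lfloor\log\Phi(T,d)\rfloor,
  \qquad
  \SMF_T(\Hcal)\leq\frac{\ln\Phi(T,d)}{\eta}+\eta T.
\end{equation}
It follows that
\begin{equation}
\label{eq:rates}
  \MF_T(\Hcal)\leq3d\log(1+T/d),
  \qquad
  \SMF_T(\Hcal)\leq3\sqrt{dT\log(1+T/d)}.
\end{equation}
In each setting, one anytime generator meets the bound in \eqref{eq:rates} at
every horizon, with \(12\) in place of \(3\).
\end{theorem}

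The bounds of \cite{LRT26} have \(\sum_{i\leq d}\binom{2T}{i}\) in place of
\(\Phi(T,d)\) and \(\log\) in place of \(\ln\). They follow from
\eqref{eq:explicit}, because \(2^i\binom Ti\) counts only those \(i\)-subsets
of a union of \(T\) disjoint pairs that meet each pair at most once.
Appendix~\ref{app:upper} proves the theorem using the random walk of the second
example.

\subsection{Sharpness in the realizable setting}

\begin{theorem}[Sharpness]
\label{thm:sharp}
For every integer \(d\geq2\) there is a countable UUS class \(\Hcal_d\) with
\(\Ldim(\Hcal_d)=d\) and
\[
  \MF_T(\Hcal_d)\geq(d-1)\ln(1+T/d)\qquad\text{for all }T\geq1.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives
\(\MF_T(\Hcal_d)=\Theta(d\log(1+T/d))\) with universal constants. The adversary
reveals a finite set in random order, and the target omits the last \(d-1\)
points. Appendix~\ref{app:sharp} has the details.

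\section{Conclusion and Future Work}

The realizable and agnostic theories differ only in their comparators, and the
upper bounds above are proved for both at once. The Littlestone bounds come
from a symmetry of the game: any answer the adversary gives would also have
been a legal output. Our argument does not produce an efficient generator, and
it does not determine the optimal agnostic rate. Since the random walk is the
same for every class, it may also be useful for classes described by other
complexity measures.

\section*{AI Disclosure}

This paper was written by an AI system. Its proofs have not been refereed or
machine-checked.

\appendix

\section{Proofs for Section~\ref{sec:generation}}

\subsection{Proofs of the characterizations}
\label{app:characterizations}

Fix either setting.

\begin{lemma}[Padding]
\label{lem:padding}
Every generator satisfies \(0=W_0(G)\leq W_1(G)\leq W_2(G)\leq\cdots\). In the
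realizable setting, \(W_\infty(G)=\sup_T W_T(G)\).
\end{lemma}

\begin{proof}
Take a trajectory played by \(G\) and a comparator \(h\). By UUS, the adversary
can continue forever with fresh points of \(\supp(h)\). Then \(h\) remains a
comparator, and each new increment is \(1-h(\widehat x_t)\geq0\). This proves
monotonicity and \(W_\infty(G)\geq\sup_TW_T(G)\). The reverse inequality holds
because a total mistake count is the supremum of its partial sums.
\end{proof}

\begin{lemma}[Gale--Stewart]
\label{lem:dichotomy}
A set \(\Bcal\) of trajectories is forceable if and only if every anytime
generator plays some trajectory in \(\Bcal\).
\end{lemma}

\begin{proof}
Given a forcing tree and a generator, repeatedly move to a child that matches
the generator's output. By well-foundedness this reaches a leaf, which lies in
\(\Bcal\).

Conversely, call \(\tau\) \emph{safe} if \(\Bcal\) is not forceable from
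\(\tau\). A safe \(\tau\) is not in \(\Bcal\), as otherwise a one-node tree
would force \(\Bcal\). It also has an output for which every answer is safe. If
not, choose an unsafe answer to each output and attach the corresponding
forcing trees below \(\tau\); the result is generator-complete and
well-founded, with all leaves in \(\Bcal\). So if the empty trajectory is safe,
the generator that always chooses such an output never enters \(\Bcal\).
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:minimax}]
\(F_T=\min_GW_T(G)\), and \(\MFUnif(\Hcal)=\min_GW_\infty(G)\).
\end{theorem*}

\begin{proof}
Let \(m\geq0\) be an integer. By the two lemmas, \(\Bcal_{T,m}\) is forceable
exactly when \(W_T(G)\geq m\) for every \(G\), and \(\Bcal_m\) is forceable
exactly when \(W_\infty(G)\geq m\) for every \(G\). The values \(W_T(G)\) lie in
\(\{0,\ldots,T\}\) and the values \(W_\infty(G)\) lie in
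\(\{0,1,\ldots,\infty\}\), so the minima exist and equal the dimensions.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:anytime}]
No-regret generation is equivalent to \(F_T=o(T)\). For every nondecreasing
unbounded \(b\geq1\) with \(F_T\leq b(T)\) for all \(T\), some anytime
generator has \(W_T(G)\leq4b(T)\) for all \(T\).
\end{theorem*}

\paragraph{Proof idea.}
A restarted generator may propose a point that is no longer fresh. As in
\cite{LRT26}, we hand that point back to it as a demonstration, at zero regret.
Its private history then consists only of real demonstrations. So this history
is never too long, and it never excludes a comparator.

\begin{proof}
For \(j\geq0\), let epoch \(j\) consist of the rounds \(t\) with
\(\lceil\log b(t)\rceil=j\). Each epoch is a finite interval. If it is nonempty
and ends at round \(N_j\), Theorem~\ref{thm:minimax} gives a generator \(G_j\)
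with \(W_{N_j}(G_j)\leq b(N_j)\leq2^j\).

At the start of epoch \(j\), the generator \(G\) sets a list \(\sigma\) to be
empty. In each round \(t\) of the epoch it acts as follows.
\begin{enumerate}
  \item While \(G_j(\sigma)\in\{x_1,\ldots,x_{t-1}\}\), append \(G_j(\sigma)\)
        to \(\sigma\).
  \item Output \(G_j(\sigma)\), and append the answer \(x_t\) to \(\sigma\).
\end{enumerate}
The list always consists of distinct real demonstrations. Hence step 1
terminates, the output is fresh, and \(\sigma\) has length at most
\(t\leq N_j\) after round \(t\).

Fix a length-\(T\) trajectory played by \(G\) and a comparator \(h\). For an
epoch \(j\) that has begun, take \(\sigma\) after round \(\min\{N_j,T\}\), and
consider the trajectory that \(G_j\) plays on \(\sigma\). Its demonstrations
are among \(x_1,\ldots,x_T\), so \(h\) is a comparator for it. Its rounds from
step 1 have increment zero, and its other rounds are the real rounds of the
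epoch up to time \(T\). By Lemma~\ref{lem:padding}, the epoch therefore
contributes at most \(W_{N_j}(G_j)\leq2^j\) to \(\sum_{t\leq T}r_t(h)\). Thus
\[
  W_T(G)\leq\sum_{j=0}^{\lceil\log b(T)\rceil}2^j<4b(T).
\]

If \(F_T=o(T)\), apply this to \(b(T):=\sqrt T+\max_{t\leq T}F_t=o(T)\).
Conversely, \(F_T\leq W_T(G)\) for every \(G\) by Theorem~\ref{thm:minimax}.
\end{proof}

\subsection{Proof of the spectrum theorem}
\label{app:spectrum}

\begin{theorem*}[Restatement of Theorem~\ref{thm:spectrum}]
For nondecreasing \(f:\N\to\N\) with \(f(T)\leq T\), some countable UUS class
satisfies \(f(\lfloor T/2\rfloor)\leq\MF_T\leq\SMF_T\leq f(2T)\) for all
\(T\geq2\).
\end{theorem*}

\begin{proof}
Let \(\Xcal=\N\). The supports in \(\Hcal_f\) are the sets \(\N\setminus E\),
where \(E\) is finite and \(|E\cap[n]|\leq f(n)\) for all \(n\). This class is
countable and UUS. We bound its dimensions through Theorem~\ref{thm:minimax}.

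For the upper bound, always output the least integer that has been neither
output nor demonstrated. The first \(T\) outputs are distinct and lie in
\([2T]\), so at most \(f(2T)\) of them belong to \(E\). Only those rounds can
have a positive increment.

For the lower bound, put \(u:=\lfloor T/2\rfloor\) and fix a generator.
Demonstrate \(1,\ldots,u\). In each later round, demonstrate a fresh point
different from all outputs so far, including the current one. Let \(E\) be the
set of outputs in rounds \(u+1,\ldots,u+f(u)\); note that \(u+f(u)\leq T\).
Outputs avoid earlier demonstrations, so \(E\) contains no demonstration at
all. In particular \(E\cap[u]=\varnothing\), while \(|E|\leq f(u)\leq f(n)\)
for \(n>u\). Hence \(\N\setminus E\) is a language of \(\Hcal_f\) that contains
every demonstration, and the generator makes at least \(f(u)\) mistakes on it.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
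\label{app:upper}

Both bounds come from the following lemma.

\begin{lemma}
\label{lem:leaf}
Let \(\Ldim(\Hcal)\leq d\) and \(\lambda\in(0,1]\). Every generator-complete
tree of horizon \(T\) rooted at the empty trajectory has a leaf at which
\[
  \prod_{t=1}^T\bigl(1+\lambda r_t(h)\bigr)\leq\Phi(T,d)
  \qquad\text{for all }h\in\Hcal.
\]
\end{lemma}

\paragraph{Proof idea.}
Under the random walk, any function \(g\) chosen before a round has expected
increment almost zero in that round. With Littlestone's choice of \(g\), a
language can do better than \(g\) only by lying in a subclass of smaller
dimension.

\begin{proof}
\emph{The walk.} Fix \(N\in\N\). At each nonleaf \(u\), select one child for
each fresh output \(y\), and let \(a(y)\) be its demonstration. Fix a point
\(y_0\) that is fresh at \(u\) and put \(y_{i+1}:=a(y_i)\). All these points
are fresh at \(u\). From \(u\), the walk draws \(i\) uniformly from
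\(\{0,\ldots,N-1\}\) and moves to the selected child for \(y_i\). The round
played is \((\widehat x,x)=(y_i,y_{i+1})\). For every \(g:\Xcal\to\{0,1\}\), the
average over \(i\) telescopes:
\begin{equation}
\label{eq:fair}
  \bigl|\E_u[g(x)-g(\widehat x)]\bigr|
  =\frac{|g(y_N)-g(y_0)|}{N}\leq\frac1N .
\end{equation}
Here \(\E_u\) denotes expectation for the walk started at \(u\).

\medskip\noindent
\emph{The induction.} For \(\Vcal\subseteq\Hcal\), define a nonnegative
function of the last \(n\) rounds by
\[
  Z_n(\Vcal):=\max_{h\in\Vcal}\prod_{t=T-n+1}^{T}\bigl(1+\lambda r_t(h)\bigr),
  \qquad Z_n(\varnothing):=0.
\]
We claim that, for every node \(u\) of depth \(T-n\) and all \(\Vcal,k\) with
\(\Ldim(\Vcal)\leq k\),
\begin{equation}
\label{eq:claim}
  \E_u Z_n(\Vcal)\leq(1+1/N)^n\,\Phi(n,k).
\end{equation}
This is immediate if \(\Vcal=\varnothing\) or \(n=0\). Otherwise, by
\eqref{eq:split}, there is \(g:\Xcal\to\{0,1\}\) such that every class
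\(\Vcal_z:=\{h\in\Vcal:h(z)\neq g(z)\}\) has dimension at most \(k-1\). Let
\((\widehat x,x)\) be the next round, and put \(\Delta:=g(x)-g(\widehat x)\).
Then
\begin{equation}
\label{eq:three}
  Z_n(\Vcal)\leq
  (1+\lambda\Delta)\,Z_{n-1}(\Vcal)
  +2\bigl(1-g(x)\bigr)Z_{n-1}(\Vcal_x)
  +2g(\widehat x)\,Z_{n-1}(\Vcal_{\widehat x}).
\end{equation}
Indeed, all three terms are nonnegative, and the factor of any \(h\in\Vcal\) in
this round is at most \(2\). If \(h(x)>g(x)\), the second term bounds the
product for \(h\). If \(h(\widehat x)<g(\widehat x)\), the third does. In the
remaining case \(h(x)-h(\widehat x)\leq\Delta\), and the first does.

The coefficients and classes in \eqref{eq:three} are determined by the child
that the walk enters, and the last two coefficients sum to \(2(1-\Delta)\).
Apply the induction hypothesis at that child and average:
\[
  \E_uZ_n(\Vcal)\leq(1+1/N)^{n-1}
  \Bigl[(1+\lambda\E_u\Delta)\,\Phi(n-1,k)
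        +2(1-\E_u\Delta)\,\Phi(n-1,k-1)\Bigr].
\]
Now \(|\E_u\Delta|\leq1/N\) by \eqref{eq:fair}, and Pascal's rule gives
\(\Phi(n-1,k)+2\Phi(n-1,k-1)=\Phi(n,k)\). This proves \eqref{eq:claim}.

Finally, \(Z_T(\Hcal)\) takes finitely many values on the leaves, so some leaf
minimizes it. By \eqref{eq:claim} at the root, this minimum is at most
\((1+1/N)^T\Phi(T,d)\). Let \(N\to\infty\).
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:upper}]
If \(0<d=\Ldim(\Hcal)<\infty\), then \eqref{eq:explicit} and \eqref{eq:rates}
hold, and anytime generators meet the bounds in \eqref{eq:rates} within a
factor of four.
\end{theorem*}

\begin{proof}
Take a tree forcing \(\Bcal_{T,F_T}\). At the leaf supplied by
Lemma~\ref{lem:leaf}, some comparator \(h\) has \(\sum_tr_t(h)\geq F_T\).

In the realizable setting, use \(\lambda=1\). Each \(r_t(h)\) is \(0\) or
\(1\), so the product equals \(2^{\sum_tr_t(h)}\), and
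\(2^{F_T}\leq\Phi(T,d)\). In the agnostic setting, use \(\lambda=\eta\). Since
\(\ln(1+v)\geq v-v^2\) for \(|v|\leq1/2\), we get
\(\eta F_T-\eta^2T\leq\ln\Phi(T,d)\). This proves \eqref{eq:explicit}.

For the rates, put \(\theta:=d/(d+T)\). The binomial theorem gives
\(\theta^d\Phi(T,d)\leq(1+2\theta)^T\). Also
\(\theta T=d(1-\theta)\leq d\ln(1/\theta)\). Therefore
\[
  L:=\ln\Phi(T,d)\leq d\ln(1/\theta)+2\theta T\leq3d\ln(1+T/d),
\]
which gives the first bound in \eqref{eq:rates}. Next,
\(\SMF_T(\Hcal)\leq2\sqrt{TL}\): take \(\eta=\sqrt{L/T}\) if this is at most
\(1/2\), and otherwise use \(\SMF_T(\Hcal)\leq T\). Since \(12\ln2<9\), the
second bound follows.

Both right-hand sides in \eqref{eq:rates} are nondecreasing and unbounded in
\(T\). They are at least \(1\) because \((1+1/d)^d\geq2\). So
Theorem~\ref{thm:anytime} supplies the anytime generators.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
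\label{app:sharp}

\begin{theorem*}[Restatement of Theorem~\ref{thm:sharp}]
For every \(d\geq2\), some countable UUS class \(\Hcal_d\) has Littlestone
dimension \(d\) and \(\MF_T(\Hcal_d)\geq(d-1)\ln(1+T/d)\) for all \(T\geq1\).
\end{theorem*}

\begin{proof}
Put \(q:=d-1\). For each integer \(K>q\), take a \emph{core} \(X_K\) of \(K\)
points. For each \(q\)-subset \(E\subseteq X_K\), take a countably infinite
\emph{tail} \(A_E\). All cores and tails are pairwise disjoint, and \(\Xcal\)
is their union. Define
\[
  \supp(h_E):=(X_K\setminus E)\cup A_E .
\]
The languages \(h_E\) with \(E\subseteq X_K\) form \emph{component \(K\)}. Let
\(\Hcal_d\) be the union of all components. It is countable and UUS.

\medskip\noindent
\emph{Dimension.} Within a component, consider the subclass in which \(E\)
contains \(j\) prescribed points. We show by downward induction that it has
dimension at most \(q-j\). For \(j=q\) it is a singleton. For \(j<q\), a point
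on which it is not constant is either a tail point or an unprescribed core
point. In the first case, label \(1\) leaves one language. In the second, label
\(0\) prescribes one more point. So \eqref{eq:split} applies. Each component
thus has dimension at most \(q\). The languages containing any given point lie
in one component, so \eqref{eq:split} gives \(\Ldim(\Hcal_d)\leq q+1\).

Conversely, fix \(z\in X_{2q+1}\). The languages containing \(z\) realize every
labeling of \(q\) other points of \(X_{2q+1}\), because the remaining \(q\)
points can be used to complete \(E\). The languages omitting \(z\) include
component \(2q\), which likewise realizes every labeling of \(q\) points of
\(X_{2q}\). Hence \(\Ldim(\Hcal_d)=q+1=d\).

\medskip\noindent
\emph{Mistakes.} Fix a generator and order \(X_{T+q}\) uniformly at random.
Demonstrate the first \(T\) points, and let the target be \(h_E\), where \(E\)
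consists of the last \(q\). Consider a round that starts with \(k\) points of
this core still fresh, where \(q<k\leq q+T\). Given the past, the output is
determined and \(E\) is a uniform \(q\)-subset of these \(k\) points. An output
in this core is a mistake with probability \(q/k\). Any other output is valid
for at most one choice of \(E\), so it is a mistake with probability at least
\[
  1-\binom kq^{-1}\geq1-\frac1k\geq\frac qk .
\]
The expected number of mistakes is therefore at least
\[
  \sum_{k=q+1}^{q+T}\frac qk
  \geq q\ln\frac{q+T+1}{q+1}
  =(d-1)\ln\Bigl(1+\frac Td\Bigr).
\]
Some ordering causes at least this many mistakes, and
Theorem~\ref{thm:minimax} completes the proof.
\end{proof}

\end{document}
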